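# The Quadratic Depth Exponent Is Necessary: Recovering Input-Convex Polynomial Networks from Noisy Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Chen, Ding and Fang (2026) recover all weights of a depth-$L$ input-convex polynomial network from exact function values. The exponents of the width $r$ and the condition number $\kappa$ in their query bound are quadratic in $L$. We ask how far these exponents can be lowered by a learner that tolerates relative errors in the answers. We construct a family of width-two networks, satisfying all of their assumptions, on which recovery to accuracy $\delta$ under relative noise $\sigma$ takes

$$\Theta_{k,L}\big(1+\sigma^2\delta^{-2}\kappa^{2L(L-2)}\big)$$

queries, where $k$ is the activation degree. The lower bound holds for all adaptive learners. With finite-precision answers, $L(L-2)\log_2\kappa+\log_2(1/\delta)\pm O_{k,L}(1)$ significant bits are necessary and sufficient. Bounded conditioning does not remove the difficulty: a second construction needs $\sigma^2r^{L-\log\log r-3}$ queries although $\kappa$ and $\delta$ depend only on $k$. To our knowledge, these are the first lower bounds for this class that hold against every noise-tolerant learner and have exponents growing with depth.

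## 1 Introduction

A network can be identifiable and still be very hard to identify. Its function may determine its weights while quite different weights produce almost the same function. The size of this effect limits every recovery algorithm that works with measured or rounded values.

Tang et al. (2026) study polynomial networks with an even monomial activation, non-increasing widths and nonnegative weights above the first layer. Their algorithm, ASPIRE, recovers every weight with

$$\widetilde O_{k,L}\big(dr+r^{L^2+O(L)}\gamma^{O(L)}\kappa^{O(L^2)}\delta^{-2e}\big)\tag{1}$$

exact queries, where $d$ is the input dimension and $\gamma$ is an inverse spectral gap. The quadratic exponents come from propagating errors through the layers, so one might expect a better algorithm to avoid them. Their only sample lower bound concerns kernel regression.

With exact real answers, there is no statistical obstruction. An analytic family with $P$ parameters has its function determined by $2P+1$ generic values (Sontag, 2002). We therefore let each answer carry a relative error. This is the appropriate model for a homogeneous target, since additive noise disappears when the query is scaled up.

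In this model the quadratic exponent is necessary. Take a stack of two-neuron layers with nearly parallel columns. Each layer shrinks the relative difference between its two neurons by a factor of order $\kappa$. A change at the output can be offset by a smaller change one layer down, the remainder by a still smaller change below that, and so on. Successive layers hide factors $\kappa^3,\kappa^5,\ldots,\kappa^{2L-3}$, whose product is $\kappa^{L(L-2)}$. We prove that this cancellation occurs, and that no better cancellation is possible within the family.

Width can play the role of ill-conditioning. We build $O(\log\log r)$ layers of bounded condition number whose two outputs agree to relative error $O_k(r^{-1/4})$ on *every* input. No choice of queries can then probe the layers above them outside a short interval.

As a result, a noise-tolerant guarantee of the form (1) must keep a factor $\kappa^{\Omega(L^2)}$. If the guarantee is free of $\gamma$ and has conditioning factor $\kappa^{O(L^2)}$, its dimension exponent must be at least $2L-O(\log L)$.

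## 2 Related Work

**Identifiability and Recovery.** Kileel et al. (2019) and Usevich et al. (2025) study the dimension and identifiability of deep polynomial networks. The closest work is Tang et al. (2026), whose model we adopt. It builds on the input-convex architecture of Amos et al. (2017). These papers give no lower bound for general learners with noisy queries.

**Inverse Stability.** Petersen et al. (2021) show that nearby network functions need not have nearby weights. Berner et al. (2019) identify the degeneracies responsible in shallow ReLU networks. Our examples satisfy quantitative non-degeneracy assumptions, and we determine the exact order of their instability as a function of depth.

**Moment Matching and Super-Resolution.** Matching low-order moments is a standard route to lower bounds for mixtures (Hardt and Price, 2015; Wu and Yang, 2020). Batenkov et al. (2021) show that the amplitudes in a cluster of $p$ point sources have noise-amplification exponent $2p-1$. Our case $L=3$ is the analogue of their two-point cluster. Larger depths involve a different scale in each layer, which makes the exponent quadratic.

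We also use three classical ideas: projective contraction by positive matrices (Birkhoff, 1957), the Borsuk–Ulam theorem as a source of indistinguishable pairs (DeVore et al., 1989), and Newton-polygon comparison of scales.

## 3 Problem Setup and Preliminaries

A network has widths $d=r_0\ge r=r_1\ge\cdots\ge r_{L-1}\ge2$ and $r_L=1$. Its weights are $W_\ell\in\mathbb R^{r_{\ell-1}\times r_\ell}$, with $W_L=a$. It computes

$$h_1=W_1^\top x,\qquad h_\ell=W_\ell^\top h_{\ell-1}^{\odot k},\qquad f(x)=a^\top h_{L-1}^{\odot k}.$$

The suffix $h^{(\ell)}$ is the output viewed as a polynomial in $h_\ell$.

An estimate is *$\delta$-accurate* if $\|\widehat W_\ell-W_\ell\|_2\le\delta$ for $\ell<L$ and $\|\widehat a-a\|_1\le\delta$, after relabeling hidden neurons and changing first-layer signs.

**Definition 3.1 (Oracles).** On a query $x\in\mathbb R^d$, the *noisy oracle* returns $f(x)e^{\sigma Z}$, where $Z$ is a fresh standard Gaussian. The *$\xi$-precise oracle* returns $f(x)e^{s}$ for an adversarial $s\in[-\xi,\xi]$.

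We write $N(\mathcal F,\delta,\sigma)$ for the least number of noisy queries with which some learner is $\delta$-accurate with probability $0.99$ on every member of $\mathcal F$. The learner knows $\mathcal F$ and may be adaptive, randomized and computationally unbounded.

For networks with the same zero set, let

$$\operatorname{dist}(f,\tilde f)=\sup_{f(x)>0}|\log f(x)-\log\tilde f(x)|.$$

We write $[F]_m$ for the $m$-th Taylor coefficient of $F$ at zero. Logarithms without a base are natural.

### 3.1 Assumptions

The following are the four assumptions of Tang et al.

**Assumption 3.2 (Convex structure).** The degree $k\ge4$ is even, and $W_2,\ldots,W_L$ have nonnegative entries.

**Assumption 3.3 (Scale).** The columns of $W_1$ are unit vectors. The columns of $W_2,\ldots,W_L$ sum to one.

**Assumption 3.4 (Conditioning and balance).** Each $W_\ell$ has full column rank and condition number at most $\kappa$. For $\ell\ge2$, its row sums are at least $\mu r_\ell/r_{\ell-1}$.

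**Assumption 3.5 (Spectral gap).** For $\ell\le L-2$, let $u$ be uniform on $\{h^{(\ell)}\le1\}$ and define the signatures

$$\theta_{\ell,i}=\mathbb E[u_i^2]\;\mathbb E[(\partial_ih^{(\ell)}(u))^2].$$

Any two signatures of layer $\ell$ differ by at least $\gamma^{-1}\max_i\theta_{\ell,i}$.

We always take $\mu=1/4$ and $\kappa\ge160k$, so our $\kappa$ is also the one in (1).

### 3.2 Challenges

**Unrestricted Queries.** The learner can produce any nonnegative vector of first-layer activations. Our networks must therefore be close on all inputs. Averaging many neurons hides little, because a query can activate just one of them.

**Separated Signatures.** When a $2\times2$ layer has rank one, the two signatures below it coincide. Our layers are nearly of rank one, so we must show that the gap is not too small. Otherwise the factor $\gamma^{O(L)}$ in (1) could account for the lower bound.

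## 4 Construction

Each hard network consists of a known *prefix*, ending in two neurons, followed by an unknown *chain*.

### 4.1 The Chain

Put $\epsilon=4/\kappa$ and $p_\star=1/\pi$. The value $p_\star$ is chosen because it is transcendental. For $0<\eta\le1/100$, let $\Omega$ be the box of parameters $\omega=(p_i,v_i)_{i=1}^n$ with

$$|p_i-p_\star|\le\eta,\qquad |v_i-1|\le\eta.$$

Set $\lambda_i=\epsilon v_i$ and $p_{n+1}=p_\star$. The output weights are $a=(p_1,1-p_1)^\top$. *Level* $i$, counted from the output, is

$$W_{L-i}=\begin{pmatrix}p_{i+1}+(1-p_i)\lambda_i&p_{i+1}-p_i\lambda_i\\[2pt] 1-p_{i+1}-(1-p_i)\lambda_i&1-p_{i+1}+p_i\lambda_i\end{pmatrix}.$$

Describe a nonzero activation vector $y\ge0$ entering level $i$ by its *mean* and *contrast*:

$$M=p_{i+1}y_1+(1-p_{i+1})y_2,\qquad z=\frac{y_1-y_2}{M}.$$

Always $|z|\le4$. With $t=\lambda_iz$, the preactivations at this level are $M(1+(1-p_i)t)$ and $M(1-p_it)$. The next mean is therefore $M^kD_{p_i}(t)$ and the next contrast is $\Psi_{p_i}(t)$, where

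$$D_p(t)=p(1+(1-p)t)^k+(1-p)(1-pt)^k,\qquad \Psi_p(t)=\frac{(1+(1-p)t)^k-(1-pt)^k}{D_p(t)}.$$

By induction on $i$, the output satisfies

$$\log f=k^i\big(\log M+U_i(z)\big),\tag{2}$$

where

$$U_0=0,\qquad U_i(z)=\frac1k\Big[\log D_{p_i}(\lambda_iz)+U_{i-1}\big(\Psi_{p_i}(\lambda_iz)\big)\Big].\tag{3}$$

We will use $\Psi_p(t)=kt+O(t^2)$ and

$$\log D_p(t)=\tbinom k2p(1-p)t^2+\tbinom k3p(1-p)(1-2p)t^3+O(t^4).\tag{4}$$

### 4.2 The Prefixes

**Narrow Family.** The family $\mathcal N$ has $W_1=(e_1,e_2)$, followed by a chain with $n=L-2$ levels and arbitrary $\omega\in\Omega$.

**Wide Family.** Fix $1\le j\le L-4$ and put $Q=k^j$. Suppose that $d\ge r$ and

$$6\le r\le(\kappa/16)^{2Q}.\tag{5}$$

Set $\alpha=8/\kappa$ and $\beta=(r-2)^{-1/2}$. A bar denotes the average over coordinates $3,\ldots,r$.

The first layer is $W_1=(e_1,\ldots,e_r)$, with activations $y_i=x_i^k$. The second layer computes

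$$h_{2,1}=(1-\alpha)\bar y+\alpha y_1,\qquad h_{2,2}=\tfrac12(y_1+y_2),\qquad h_{2,i}=y_i\quad(i\ge3).$$

The next $j-1$ matrices are identities, so layer $j+1$ has activations $q_i=h_{2,i}^Q$. Layer $j+2$ has two preactivations,

$$P=(1-\beta)\bar q+\beta q_2,\qquad P^+=(1-\beta)P+\beta q_1.$$

The family $\mathcal W_j$ follows this prefix by a chain with $n=L-j-3$ levels and arbitrary $\omega\in\Omega$.

## 5 Main Results

In Theorems 5.1 and 5.2, the box radius $\eta$ is a sufficiently small constant, $\kappa$ is sufficiently large and $\delta$ is sufficiently small. These thresholds, and the constants $c,C>0$, depend only on $k$ and $L$.

**Theorem 5.1 (Exact exponent at width two).** *Let $k\ge4$ be even, $L\ge3$ and $d\ge2$. Every member of $\mathcal N$ satisfies Assumptions 3.2–3.5 with $\gamma\le C\kappa^3$. For every $\sigma>0$,*

$$N(\mathcal N,\delta,\sigma)=\Theta_{k,L}\big(1+\sigma^2\delta^{-2}\kappa^{2L(L-2)}\big).$$

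*With the $\xi$-precise oracle, $2L-2$ queries suffice if $\xi\le c\delta\kappa^{-L(L-2)}$, and no number of queries suffices if $\xi\ge C\delta\kappa^{-L(L-2)}$. Both lower bounds hold even for estimating $a$ alone.*

For example, $\kappa=d$ gives a polynomially conditioned family that needs $d^{2L(L-2)}$ queries, up to constants, at constant noise and accuracy. The wide prefix adds a power of the width.

**Theorem 5.2 (Width and conditioning).** *Every member of $\mathcal W_j$ satisfies Assumptions 3.2–3.4. With $n=L-j-3$,*

$$N(\mathcal W_j,\delta,\sigma)=\Theta_{k,L}\big(1+\sigma^2\delta^{-2}r^{2n+1}\kappa^{2n(n+2)}\big).$$

The next bound has no hidden dependence on depth.

**Theorem 5.3 (Bounded conditioning).** *Let $\kappa=16^{k+1}$ and $\eta=1/100$. There is $\delta_k>0$, depending only on $k$, with the following property. If $d\ge r>16^k$ and $L\ge\log\log r+4$, then for some $j$ the family $\mathcal W_j$ satisfies Assumptions 3.2–3.4 and*

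$$N(\mathcal W_j,\delta_k,\sigma)\ge\sigma^2r^{L-\log\log r-3}.$$

The lower bounds in Theorems 5.2 and 5.3 are witnessed by pairs of networks. An arbitrarily small perturbation makes each pair satisfy Assumption 3.5 as well, with a finite $\gamma$ that we do not estimate.

**Corollary 5.4 (Limits on the exponents).** *Fix $k$, $L\ge3$, $\sigma>0$ and a sufficiently small $\delta$. Suppose a learner recovers every network satisfying Assumptions 3.2–3.5 from $O(d^{c_d}\gamma^{c_\gamma}\kappa^{c_\kappa})$ noisy queries, with nonnegative exponents. Then*

$$c_\kappa+3c_\gamma\ge2L(L-2).$$

*If $c_\gamma=0$, then also $c_d\ge2L-2\log_kc_\kappa-8$.*

## 6 Proof Sketch

### 6.1 A Simple Setting

Let $L=3$, so the chain has one level and $f=M^kD_{p_1}(\lambda_1z)$. Change $p_1$ by $\delta$, and adjust $\lambda_1$ so that $p_1(1-p_1)\lambda_1^2$ stays fixed. By (4), $\log f$ changes by $O(\delta\epsilon^3)$ at every input. Detecting the change takes order $\sigma^2\delta^{-2}\kappa^6$ queries.

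### 6.2 Depth and Width Dependence

Suppose two chains with $n$ levels differ first at order $2n+1$. Inserting a level below them shrinks the contrast by a factor of order $\epsilon$, which gains $\epsilon^{2n+1}$. The two new parameters can cancel two more Taylor coefficients, which gains another $\epsilon^2$. This suggests the exponent

$$3+5+\cdots+(2n+1)=n(n+2).$$

The next proposition confirms it in both directions. A tilde marks quantities belonging to a second parameter $\tilde\omega$.

**Proposition 6.1 (Two-sided stability).** *Fix $k$ and $n$. There are $\eta,\epsilon_0,c,C>0$ such that the following hold for $\epsilon\le\epsilon_0$.*

*(i) For each $0<\Delta\le\eta$ there are $\omega,\tilde\omega\in\Omega$ with $|p_1-\tilde p_1|\ge c\Delta$ and*

$$|U_n(z)-\tilde U_n(z)|\le C\Delta\,\epsilon^{n(n+2)}|z|^{2n+1}\qquad(|z|\le4).$$

*(ii) Let $0<\rho\le1$, and let $\mathcal Z$ consist of $2n+2$ equally spaced points from $0$ to $\rho$. For all $\omega,\tilde\omega\in\Omega$,*

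$$\max_{z\in\mathcal Z}|U_n(z)-\tilde U_n(z)|\ge c\,\epsilon^{n(n+2)}\rho^{2n+1}\|\omega-\tilde\omega\|_\infty.$$

The prefix matters only through the contrasts it can produce. The narrow prefix produces all of $[0,1]$.

In the wide prefix, separating $P^+$ from $P$ requires a large $q_1$. Raising $q_1$ through $\bar y$ also raises $\bar q$. Raising it through $y_1$ raises $q_2$ much more, because the identity layers amplify the ratio $1/(2\alpha)$ to its $Q$-th power. In both cases $P$ keeps up.

**Proposition 6.2 (Contrasts of the wide prefix).** *Whenever $f(x)>0$, the contrast entering the chain satisfies $|z|\le8k\,2^Q\beta$. Every value in $[0,\beta/2]$ is attained.*

A two-point test and a finite-dimensional fit turn these propositions into query bounds. Finally, we expand the signatures around a rank-one layer. At width two, their difference vanishes to second order in $\epsilon$ and has a nonzero cubic term. This gives $\gamma=O(\kappa^3)$.

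## 7 Conclusion

Under relative noise, recovering input-convex polynomial networks requires a conditioning exponent quadratic in depth. On our width-two family the exponent is exactly $2L(L-2)$. The lower bounds do not apply to exact queries, so they leave room to improve (1) by methods that rely on very high precision. Our matching upper bounds cover the constructed families only. We leave open whether the whole class can be recovered from noisy real queries with exponents polynomial in $L$.

### AI Use Statement

This paper, including its proofs, was written by an AI system.

## References

- B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. ICML, 2017.
- D. Batenkov, G. Goldman and Y. Yomdin. Super-resolution of near-colliding point sources. *Information and Inference*, 2021. arXiv:1904.09186.
- J. Berner, D. Elbrächter and P. Grohs. How degenerate is the parametrization of neural networks with the ReLU activation function? NeurIPS, 2019. arXiv:1905.09803.
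- G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 1957.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.
- M. Hardt and E. Price. Tight bounds for learning a mixture of two Gaussians. STOC, 2015. arXiv:1404.4997.
- J. Kileel, M. Trager and J. Bruna. On the expressive power of deep polynomial neural networks. NeurIPS, 2019.
- P. Petersen, M. Raslan and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics*, 2021. arXiv:1806.08459.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 2002.
- J. Tang, Q. Chen, S. Ding and C. Fang. Beyond overparameterization: provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999, 2026.
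- K. Usevich, R. Borsoi, C. Dérand and M. Clausel. Identifiability of deep polynomial neural networks. NeurIPS, 2025.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

---

**Roadmap of the Appendix.** Appendix A splits the difference of two chains into one term per level. Appendix B compares these terms and proves Proposition 6.1. Appendix C checks conditioning and proves Proposition 6.2. Appendix D treats the spectral gap, and Appendix E proves the main results.

## A Taylor Analysis of the Chain

### A.1 Bounds Uniform in Depth

The first lemma holds for every $n$ and every $\eta\le1/100$. Recall that $\epsilon\le1/(40k)$.

**Lemma A.1 (Analyticity and matching pairs).** *Each $U_i$ is holomorphic and bounded by $1$ on $|z|\le1/(8k\epsilon)$, and $[U_i]_0=[U_i]_1=0$. For every $0<\Delta\le\eta$ there are $\omega,\tilde\omega\in\Omega$ with*

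$$\|\omega-\tilde\omega\|_\infty=2\Delta,\qquad [U_n]_m=[\tilde U_n]_m\quad(0\le m\le2n).$$

*Proof.* For complex $|t|\le1/(4k)$, both $k$-th powers in $D_p$ lie within $e^{1/4}-1<0.3$ of $1$. Hence $|\log D_p(t)|<1$ and $|\Psi_p(t)|\le0.6/0.7<1$. If $|z|\le1/(8k\epsilon)$, then $|\lambda_iz|\le1/(4k)$. The first assertion follows from (3) and (4) by induction.

Let $\omega_\star$ be the center of $\Omega$. Send each point $u$ of the boundary of $[-\Delta,\Delta]^{2n}$ to the coefficients $[U_n]_2,\ldots,[U_n]_{2n}$ at the parameter $\omega_\star+u$. This is a continuous map from a $(2n-1)$-sphere to $\mathbb R^{2n-1}$. By the Borsuk–Ulam theorem it takes equal values at some $u$ and $-u$. ∎

In particular, Cauchy's estimate gives

$$|[U_i]_m|\le(8k\epsilon)^m.\tag{6}$$

### A.2 Each Level Controls Two Consecutive Orders

Define $A(t)=\partial_p\log D_p(t)$ and $B(t)=t\,\partial_t\log D_p(t)$, both at $p=p_\star$. Let $T(w)=\Psi_{p_\star}^{-1}(kw)$, using the local inverse at zero.

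**Lemma A.2 (Nonzero minors).** *For every $m\ge2$, the coefficients of orders $m$ and $m+1$ of $A\circ T$ and $B\circ T$ form an invertible $2\times2$ matrix.*

*Proof.* Put $b=1/k$, $u_1=1+(1-p)t$, $u_2=1-pt$ and $\tau=\Psi_p(t)$. Then

$$u_1-u_2=t,\qquad u_1^k/D_p=1+(1-p)\tau,\qquad u_2^k/D_p=1-p\tau.$$

Introduce

$$X=\frac{u_1^{k-1}u_2}{D_p}=(1+(1-p)\tau)^{1-b}(1-p\tau)^b,$$

$$Y=\frac{u_1u_2^{k-1}}{D_p}=(1+(1-p)\tau)^{b}(1-p\tau)^{1-b}.$$

Differentiation gives

$$\partial_pD_p=u_1^k-u_2^k-kt\big(pu_1^{k-1}+(1-p)u_2^{k-1}\big),\qquad t\,\partial_tD_p=kp(1-p)\,t\big(u_1^{k-1}-u_2^{k-1}\big).$$

Thus, modulo affine functions of $\tau$,

$$A\equiv k\big(pX-(1-p)Y\big),\qquad B\equiv-kp(1-p)(X+Y).$$

These are independent linear combinations of $X$ and $Y$. Since $\tau=kw$, it suffices to show that $[X]_m[Y]_{m+1}-[X]_{m+1}[Y]_m\ne0$, with coefficients taken in $\tau$.

This expression is a polynomial in $p$ with rational coefficients. At $p=0$ it equals

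$$\binom{1-b}{m}\binom bm\frac{2b-1}{m+1},$$

which is nonzero because $0<b\le1/4$. It therefore cannot vanish at the transcendental number $p_\star$. ∎

### A.3 Decomposition by Levels

Here and in Appendix B, constants depend only on $k$ and $n$. For $\omega,\tilde\omega\in\Omega$, put

$$\Delta_i=\max\{|p_i-\tilde p_i|,|v_i-\tilde v_i|\},\qquad s_i=k^{n-i}\lambda_i\cdots\lambda_n\asymp\epsilon^{n+1-i}.$$

**Lemma A.3 (One term per scale).** *There are $R,c,C>0$ such that, for all sufficiently small $\eta$ and $\epsilon$ and all $|z|\le4$,*

$$U_n(z)-\tilde U_n(z)=g(\zeta(z)),\qquad g(\zeta)=\sum_{i=1}^nG_i(s_i\zeta).$$

*The map $\zeta$ is holomorphic and satisfies $\zeta(z)=z(1+O(\epsilon))$. Each $G_i$ is holomorphic on $|w|\le R$, where $|G_i|\le C\Delta_i$, and*

$$\max\{|[G_i]_m|,|[G_i]_{m+1}|\}\ge c\Delta_i\qquad(2\le m\le2n).\tag{7}$$

*Proof.* **Telescoping.** Follow the contrasts of the first chain: $z_n=z$, $t_i=\lambda_iz_i$ and $z_{i-1}=\Psi_{p_i}(t_i)$. Define

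$$H_i(p,v;t)=\log D_p(vt)+\tilde U_{i-1}(\Psi_p(vt)),$$

$$J_i(t)=H_i(p_i,1;t)-H_i(\tilde p_i,\tilde v_i/v_i;t).$$

By (3),

$$k(U_i-\tilde U_i)(z_i)=(U_{i-1}-\tilde U_{i-1})(z_{i-1})+J_i(t_i).$$

Therefore $U_n(z)-\tilde U_n(z)=\sum_ik^{i-n-1}J_i(t_i)$.

By Lemma A.1 and (6), the derivative of $\tilde U_{i-1}$ is $O(\epsilon^2)$ on the unit disc. Integrating the $(p,v)$-derivatives of $H_i$ along a segment gives, uniformly on $|t|\le1/(8k)$,

$$J_i(t)=(p_i-\tilde p_i)A(t)+(v_i-\tilde v_i)B(t)+O\big((\eta+\epsilon)\Delta_i\big).\tag{8}$$

**A Common Coordinate.** Set $\zeta=\Psi_{p_1}(t_1)/(ks_1)$. We have $t_n=s_nz$, every $t_i$ is $O(\epsilon)$, and $t_{i-1}=k\lambda_{i-1}t_i(1+O(\epsilon))$. Hence $\zeta=z(1+O(\epsilon))$.

Choose $R$ so that $\Psi_p^{-1}(kw)$ is holomorphic and has modulus at most $1/(16k)$ whenever $|w|\le2R$ and $|p-p_\star|\le1/100$. Define

$$T_1(w)=\Psi_{p_1}^{-1}(kw),\qquad T_i(w)=\Psi_{p_i}^{-1}\!\left(\frac{T_{i-1}(k\lambda_{i-1}w)}{\lambda_{i-1}}\right).$$

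Inductively $T_{i-1}(w)=w+O(w^2)$, so the argument of $\Psi_{p_i}^{-1}$ is $kw+O(\epsilon w^2)$. Thus $T_i$ is holomorphic on $|w|\le R$ and equals $T+O(\eta+\epsilon)$ there. Since $s_{i-1}=k\lambda_{i-1}s_i$, induction also gives $t_i=T_i(s_i\zeta)$.

**Coefficients.** Take $G_i=k^{i-n-1}J_i\circ T_i$. By (8), on $|w|\le R$,

$$k^{n+1-i}G_i=(p_i-\tilde p_i)\,A\circ T+(v_i-\tilde v_i)\,B\circ T+O\big((\eta+\epsilon)\Delta_i\big).$$

This gives $|G_i|\le C\Delta_i$. Lemma A.2 and Cauchy's estimate give (7) once $\eta+\epsilon$ is small. ∎

## B Proof of Proposition 6.1

Fix $\eta$ as in Lemma A.3 and assume $\omega\ne\tilde\omega$. We have $[g]_m=\sum_l[G_l]_ms_l^m$. By Cauchy's estimate, for $m\le2n+2$, $|\zeta|\le5$ and small $\epsilon$,

$$|[G_l]_m|\,s_l^m\le C\Delta_l\,\epsilon^{(n+1-l)m},\qquad \Big|\sum_{m'\ge m}[g]_{m'}\zeta^{m'}\Big|\le C|\zeta|^m\sum_l\Delta_l\,\epsilon^{(n+1-l)m}.\tag{9}$$

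**A Dominant Level.** Put $E_l=\Delta_l\epsilon^{-l^2}$. Fix a sign $\pm$ and a constant $K>1$, and let $i$ maximize $K^{\pm l}E_l$ over $l$. Then $E_l\le K^nE_i$ for every $l$, and $E_{i\pm1}\le E_i/K$ if level $i\pm1$ exists. Moreover,

$$\frac{\Delta_l\,\epsilon^{(n+1-l)m}}{\Delta_i\,\epsilon^{(n+1-i)m}}=\frac{E_l}{E_i}\,\epsilon^{(l-i)(l+i-m)}.$$

Let $m\in\{2i,2i\pm1\}$ and $l\ne i$. The last exponent is at least $1$, except when $m=2i\pm1$ and $l=i\pm1$, where it is zero. The levels other than $i$ therefore contribute at most

$$C(K^{-1}+nK^n\epsilon)\,\Delta_i\,\epsilon^{(n+1-i)m}$$

to $|[g]_m|$. Choose $K$ large and then $\epsilon$ small. If both orders $2i$ and $2i\pm1$ are at least $2$, then (7) gives

$$|[g]_m|\ge c\,\Delta_i\,\epsilon^{(n+1-i)m}>0\quad\text{for some }m\in\{2i,2i\pm1\}.\tag{10}$$

**Part (i).** Take the pair from Lemma A.1. Then $[g]_m=0$ for $m\le2n$. Use the minus sign above. If $i\ge2$, then (10) produces a nonzero coefficient of order at most $2n$, a contradiction. Hence $i=1$, and

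$$\Delta_l\le C\Delta_1\epsilon^{l^2-1}\qquad(1\le l\le n).\tag{11}$$

For small $\epsilon$ this forces $\Delta_1=2\Delta$.

Insert (11) into the tail bound (9) with $m=2n+1$. The exponent of $\epsilon$ in term $l$ is

$$l^2-1+(n+1-l)(2n+1)=n(n+2)+(n-l)(n+1-l)\ge n(n+2).$$

This proves the upper bound on $|U_n-\tilde U_n|$.

It remains to show that $p_1$ itself moves. From $[g]_2=0$ and (11),

$$|[G_1]_2|\le C\sum_{l\ge2}\Delta_l\,\epsilon^{-2(l-1)}\le C\epsilon\Delta_1.$$

On the other hand, $\tilde U_0=0$ and (4) give

$$[G_1]_2=k^{-n}\tbinom k2\Big(p_1(1-p_1)-\tilde p_1(1-\tilde p_1)\,\tilde v_1^2/v_1^2\Big).$$

Thus $|v_1-\tilde v_1|\le C|p_1-\tilde p_1|+C\epsilon\Delta_1$. For small $\epsilon$ it follows that $|p_1-\tilde p_1|\ge c\Delta_1$.

**Part (ii).** Use the plus sign. Since

$$i^2+(n+1-i)(2i+1)=(n+1)^2-(n-i)(n+1-i)\le(n+1)^2,$$

inequality (10) gives $|[g]_m|\ge cE_i\epsilon^{(n+1)^2}$ for some $m\le2n+1$.

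Let $g_0$ be the Taylor polynomial of $g$ of degree $2n+1$. The $2n+2$ points $\zeta(z)/\rho$, for $z\in\mathcal Z$, lie within $O(\epsilon)$ of equally spaced points in $[0,1]$. Lagrange interpolation therefore gives

$$\max_{z\in\mathcal Z}|g_0(\zeta(z))|\ge c\max_{m\le2n+1}|[g]_m|\rho^m\ge cE_i\,\epsilon^{(n+1)^2}\rho^{2n+1}.$$

To bound $g-g_0$ at these points, use (9) with $m=2n+2$ and the identity

$$l^2+(n+1-l)(2n+2)=(n+1)^2+(n+1-l)^2.$$

The remainder is at most $CE_i\epsilon^{(n+1)^2+1}\rho^{2n+2}$. For small $\epsilon$ this is less than half the preceding lower bound.

Finally, $\|\omega-\tilde\omega\|_\infty=\max_lE_l\epsilon^{l^2}\le C\epsilon E_i$, and $(n+1)^2-1=n(n+2)$. ∎

## C Conditioning and the Wide Prefix

**Lemma C.1 (Admissibility).** *Both families satisfy Assumptions 3.2–3.4, with strict inequalities in Assumption 3.4.*

*Proof.* Nonnegativity and normalization follow from the definitions. The claims for $W_1$, the identity layers and $a$ are immediate.

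Level $i$ has determinant $\lambda_i$ and squared Frobenius norm at most $2$. Its condition number is thus at most $2/\lambda_i<\kappa$. Its smaller row sum is $2p_{i+1}+(1-2p_i)\lambda_i\in(0.6,0.7)$.

For the second layer of the wide prefix, let $h=W_2^\top y$ with $y\in\mathbb R^r$. Then $\|h\|_2^2\le3\|y\|_2^2$. Solving for $y$ gives $|y_1|\le2\|h\|_2/\alpha$ and $|y_2|\le4\|h\|_2/\alpha$. Hence $\|y\|_2^2\le21\|h\|_2^2/\alpha^2$, and the condition number is at most $\sqrt{63}/\alpha<\kappa$. Every row sum is at least $1/2$.

The columns of $W_{j+2}$ are $w$ and $(1-\beta)w+\beta e_1$, where $w\perp e_1$ and $\beta\le\|w\|_2\le\sqrt2\beta$. Its singular values have product at least $\beta^2$ and sum of squares at most $5\beta^2$. Its condition number is therefore at most $5$. Every row sum exceeds $1/(2r)=\mu\cdot2/r$. ∎

*Proof of Proposition 6.2.* Condition (5) gives $(2\alpha)^Q\le\beta\le1/2$. Also $y_1\le2h_{2,2}$, and $\bar y^Q\le\bar q$ by Jensen's inequality. Hence

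$$q_1\le(\bar y+2\alpha h_{2,2})^Q\le2^Q(\bar q+\beta q_2)\le2^{Q+1}P.$$

For $y\ne0$ we have $P>0$. The ratio $\tau=P^+/P$ then satisfies

$$|\tau-1|=\beta\,|q_1/P-1|\le2^{Q+1}\beta.$$

The contrast is $z=(1-\tau^k)/(p_\star+(1-p_\star)\tau^k)$. If $\tau\le1$, then $|z|\le4(1-\tau^k)$. If $\tau\ge1$, then $|z|\le4(1-\tau^{-k})$. In both cases $|z|\le4k|\tau-1|$, which proves the first claim.

At $y=\mathbf1$ the contrast is zero. At $y=e_3$ we have $q_1/P\le2(r-2)^{1-Q}\le1/2$, so $z\ge1-\tau\ge\beta/2$. Every $y$ on the segment between these points comes from a real input. Continuity gives the second claim. ∎

## D The Spectral Gap

### D.1 First Variation of the Signatures

Following Tang et al. (2026, Appendix H), we pass to an exponential density and differentiate. They expand around identity layers, whereas we expand around a rank-one layer. We also use their observation that rescaling a coordinate preserves the signatures, since it changes the two moments by reciprocal factors.

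In dimension $\nu\ge2$, put $b=1/k$ and

$$S=\sum_iu_i^k,\qquad \chi=u_1^k/S,\qquad V=S\,(1+\varphi(\chi)),$$

where $\|\varphi\|_{C^1[0,1]}\le1/2$. For a suffix proportional to a power of $V$, write $\Gamma(\varphi)=\log(\theta_1/\theta_2)$.

**Lemma D.1 (Response to a perturbation).** *We have*

$$\Gamma(\varphi)=\Gamma'(\varphi)+O_{k,\nu}(\|\varphi\|_{C^1}^2)$$

*for a bounded linear functional $\Gamma'$ that vanishes on affine functions. If $\nu\ge3$, then $\Gamma'(\chi^2)>0$. If $\nu=2$, then $\Gamma'(\chi^2)=0$ and*

$$\Gamma'(\chi^3)=\frac{b^2(2b-1)(4b^2+b+1)}{2(2b+1)(4b+1)}\ne0.$$

*Proof.* Consider the uniform law on a sublevel set of $V$ and the law with density proportional to $e^{-V}$. Under both, $u/V(u)^{1/k}$ has the same distribution and is independent of $V(u)$. By homogeneity, $\theta_i$ is a factor independent of $i$ times

$$\vartheta_i=\mathbb E[u_i^2]\,\mathbb E[(\partial_iV)^2],$$

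with expectations under the second law.

Both $V$ and

$$\partial_iV=ku_i^{k-1}\big(1+\varphi+(\mathbf 1_{i=1}-\chi)\varphi'\big)$$

are affine in $(\varphi,\varphi')$, and $V\ge S/2$. We may therefore differentiate twice under the integrals. This gives the expansion, with $\Gamma(0)=0$ by symmetry.

Put $F=S\varphi(\chi)$. Let $\langle F\rangle_s$ denote its mean under the density proportional to $u_i^se^{-S}$. Under the density proportional to $e^{-S}$, integration by parts gives

$$\mathbb E[u_i^{k-1}\partial_iF]=\mathbb E\big[(ku_i^{2k-2}-(k-1)u_i^{k-2})F\big],\qquad k\,\mathbb Eu_i^{2k-2}=(k-1)\,\mathbb Eu_i^{k-2}.$$

The first variation of $\log\mathbb E[u_i^2]$ is $\langle F\rangle_0-\langle F\rangle_2$. That of $\log\mathbb E[(\partial_iV)^2]$ is

$$\langle F\rangle_0-\langle F\rangle_{2k-2}+2\big(\langle F\rangle_{2k-2}-\langle F\rangle_{k-2}\big).$$

Hence the first variation of $\log\vartheta_i$ is

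$$2\langle F\rangle_0-\langle F\rangle_2-2\langle F\rangle_{k-2}+\langle F\rangle_{2k-2}.\tag{12}$$

Under the tilted density, the variables $u_l^k$ are independent Gamma variables. All have shape $b$, except coordinate $i$, which has shape $b+t$ with $t=sb$. Let $(x)_m$ denote the rising factorial. For $\varphi=\chi^m$ with $m\ge1$, the Beta moment formula shows that $\langle F\rangle_s$ for $i=1$, minus its value for $i=2$, equals

$$I_m(t)=\frac{(b+t)_m-(b)_m}{(\nu b+t+1)_{m-1}}.$$

By (12),

$$\Gamma'(\chi^m)=2I_m(0)-I_m(2b)-2I_m(1-2b)+I_m(2-2b).\tag{13}$$

This combination of values annihilates affine functions of $t$. It is positive on strictly convex functions, because $(2-2b,0,0)$ strictly majorizes $(1-2b,1-2b,2b)$.

We have $\Gamma'(1)=0$ by symmetry, and

$$I_1(t)=t,\qquad I_2(t)=t-\frac{(\nu-2)bt}{t+\nu b+1}.$$

This proves the claims in degrees at most two. For $\nu=2$, partial fractions show that, up to an affine function,

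$$I_3(t)=b(b+1)\left(\frac{2b+4}{t+2b+2}-\frac{2b+1}{t+2b+1}\right).$$

Substituting in (13) gives

$$\Gamma'(\chi^3)=b(b+1)\left(\frac2{b+1}-\frac{b+2}{2b+1}+\frac{2b+1}{4b+1}-1+\frac b2\right),$$

which factors as stated. ∎

### D.2 Application to the Two Families

**Lemma D.2 (Gap along a chain).** *If $\epsilon$ is sufficiently small in terms of $k$, the two signatures of any layer entering a chain level have relative gap at least $c_k\epsilon^3$.*

*Proof.* By (2), the suffix at the layer entering level $i$ is a power of $Me^{U_i(z)}$, evaluated at $y=u^{\odot k}$. Rescale the two coordinates so that $M=S$. With $p=p_{i+1}$, this gives

$$z=\frac{\chi-p}{p(1-p)},\qquad \varphi=e^{U_i(z)}-1.$$

By Lemma A.1 and (6), $\|\varphi\|_{C^1}=O_k(\epsilon^2)$ and

$$\varphi=[U_i]_2z^2+[U_i]_3z^3+O_k(\epsilon^4)\quad\text{in }C^1.$$

By (3), (4) and (6),

$$[U_i]_3=\frac{\lambda_i^3}k\Big(\tbinom k3p_i(1-p_i)(1-2p_i)+O_k(\epsilon^2)\Big).$$

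This has order $\epsilon^3$ because $0.3<p_i<1/3$. Lemma D.1 now gives $|\Gamma(\varphi)|\ge c_k\epsilon^3$. The relative gap is $1-e^{-|\Gamma(\varphi)|}$. ∎

**Lemma D.3 (Distinct signatures are dense).** *In the architecture of $\mathcal W_j$, the weights satisfying Assumption 3.5 for some finite $\gamma$ are dense among nonnegative $W_2,\ldots,W_L$ with unit column sums.*

*Proof.* The strictly positive weights with unit column sums form a dense subset that is connected and open in an affine space. Each signature is real-analytic on this set. Indeed, in polar coordinates it is built from integrals over the sphere of polynomials times real powers of the positive function $h^{(\ell)}$.

It therefore suffices to show that no difference $\theta_{\ell,i}-\theta_{\ell,i'}$ vanishes identically. Permuting the rows of $W_{\ell+1}$ reduces this to $(i,i')=(1,2)$. Lemma D.2 handles the layers of width two.

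For a layer of width $r\ge6$, give $W_{\ell+1}$ the two columns $\mathbf1/r\pm\tau(e_1-\mathbf1/r)$. Make all other columns of this and later matrices uniform. The suffix then has the form in Lemma D.1, with

$$\varphi=\frac{k-1}{r_{\ell+1}}\,\tau^2(r\chi-1)^2+O(\tau^4).$$

Hence $\Gamma(\varphi)>0$ for small $\tau\ne0$. ∎

## E Proofs of the Main Results

We use the standard two-point testing bound.

**Lemma E.1.** *Suppose no estimate is $\delta$-accurate for both $f$ and $\tilde f$. A learner that succeeds on both needs at least $3\sigma^2/\operatorname{dist}(f,\tilde f)^2$ noisy queries. No learner succeeds on both with the $\xi$-precise oracle if $2\xi\ge\operatorname{dist}(f,\tilde f)$.*

*Proof.* At a common zero, both oracles return zero. Elsewhere the logarithm of the answer is Gaussian with variance $\sigma^2$. By the chain rule, the Kullback–Leibler divergence between the two laws of an $N$-query transcript is at most $N\operatorname{dist}(f,\tilde f)^2/(2\sigma^2)$. Success forces total variation distance at least $0.98$, so Pinsker's inequality gives the first claim.

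For the second claim, the oracle can answer $\sqrt{f\tilde f}$ under either target. ∎

*Proof of Theorems 5.1 and 5.2.* Lemmas C.1 and D.2 give the stated assumptions. Put $\rho=1$ for $\mathcal N$ and $\rho=\beta/2\asymp r^{-1/2}$ for $\mathcal W_j$. In both cases the prefix produces only contrasts with $|z|\le C\rho$, and it produces every value in $[0,\rho]$. Let

$$\Lambda=\epsilon^{n(n+2)}\rho^{2n+1}.$$

**Lower Bounds.** Apply Proposition 6.1(i) with $\Delta$ a large enough constant multiple of $\delta$ that $|p_1-\tilde p_1|\ge3\delta$. The smaller output weight is $p_1$, whatever the labeling. Hence no estimate of $a$ is $\delta$-accurate for both networks.

The two networks have the same mean $M$ at the entrance to the chain. Equation (2) therefore gives $\operatorname{dist}(f,\tilde f)\le C\delta\Lambda$. By Lemma E.1, $N\ge c\sigma^2(\delta\Lambda)^{-2}$, and in particular $N\ge1$. The same lemma rules out recovery when $\xi\ge C\delta\Lambda$.

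**Upper Bounds.** Choose $2n+2$ inputs whose contrasts form $\mathcal Z$. The mean $M$ is known at each of them. Repeat each query $\lceil C\sigma^2(\delta\Lambda)^{-2}\rceil$ times and average the logarithms. With probability $0.99$, this estimates every $U_n(z)$, $z\in\mathcal Z$, to within $c'\delta\Lambda$. The constant $c'$ can be made arbitrarily small by increasing $C$.

Return a parameter $\widehat\omega\in\Omega$ that minimizes the largest discrepancy from these estimates. Its values on $\mathcal Z$ are within $2c'\delta\Lambda$ of the true values. Proposition 6.1(ii) gives $\|\widehat\omega-\omega\|_\infty\le2c'\delta/c$. The weights are Lipschitz in $\omega$, so the estimate is $\delta$-accurate for small $c'$. With the $\xi$-precise oracle and $\xi\le c'\delta\Lambda$, one query at each input suffices.

Substituting $n=L-2$ or $n=L-j-3$ finishes the proof. ∎

*Proof of Theorem 5.3.* Choose $j\ge1$ with $16^{k^j}<r\le16^{k^{j+1}}$. Then (5) holds, $j<\log\log r$ and $2^Q<r^{1/4}$. Put $n=L-j-3\ge1$.

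Proposition 6.2 gives $|z|\le16kr^{-1/4}$. Since $8k\epsilon=2k/16^k$ and $64k^3\le16^k$,

$$8k\epsilon|z|\le\frac{r^{-1/4}}{2k}.$$

Take the pair from Lemma A.1 with $\Delta=1/100$. The Schwarz lemma and (2) give

$$\operatorname{dist}(f,\tilde f)\le2k^n\left(\frac{r^{-1/4}}{2k}\right)^{2n+1}\le r^{-n/2}.$$

Suppose one estimate is $\delta$-accurate for both networks. Consider the smaller output weight, and the absolute determinant and smaller row sum of each level:

$$p_1,\qquad \lambda_i,\qquad 2p_{i+1}+(1-2p_i)\lambda_i.$$

These are invariant under relabeling, so their values in the two networks differ by at most $C\delta$, with $C$ absolute. Consequently

$$|v_i-\tilde v_i|\le C\delta/\epsilon,\qquad |p_{i+1}-\tilde p_{i+1}|\le C\delta+\tfrac12|p_i-\tilde p_i|.$$

It follows that $1/50=\|\omega-\tilde\omega\|_\infty\le C\delta/\epsilon$, uniformly in $n$. This fails for a sufficiently small $\delta=\delta_k$. Lemma E.1 then gives $N\ge3\sigma^2r^n$, and $n\ge L-\log\log r-3$. ∎

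**Adding the Spectral Gap.** Apply Lemma D.3 to both members of a hard pair in $\mathcal W_j$, keeping $W_1$ fixed. Each network is positive on the unit sphere of the first $r$ coordinates, so $\operatorname{dist}$ is continuous in the weights. Assumption 3.4 and the separation of the two parameter sets hold with strict inequalities. A sufficiently small perturbation therefore preserves them and increases $\operatorname{dist}$ by a factor of at most $3/2$. The stated lower bounds thus hold for pairs satisfying all four assumptions.

*Proof of Corollary 5.4.* For the first claim, apply Theorem 5.1 with $d=2$ and $\gamma=C\kappa^3$, and let $\kappa\to\infty$.

Now let $c_\gamma=0$, so that $c_\kappa\ge6$. Put $j=\lceil\log_kc_\kappa\rceil$. If $j>L-4$, the claimed bound on $c_d$ is negative and there is nothing to prove. Otherwise take $d=r\to\infty$ and $\kappa=16r^{1/(2k^j)}$. The perturbed pairs from Theorem 5.2 give

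$$c_d+\frac{c_\kappa}{2k^j}\ge2(L-j-3)+1.$$

Since $c_\kappa\le k^j$ and $j<\log_kc_\kappa+1$, we obtain $c_d\ge2L-2\log_kc_\kappa-8$. ∎
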